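# A Short Proof of the Regret Bounds for Transmission Over Unknown Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit transmission over a binary erasure channel whose erasure probability $\delta\in(0,1)$ is fixed but unknown, and whose receiver occasionally reports the empirical erasure rate. Under a step function approximation of the block error, Balasundaram and Jagannathan obtained regret $O(T^{2/3})$ with one query and $O(\sqrt T)$ with $O(\log T)$ queries, over a horizon $T$ and at a fixed nominal block error. In the same model, we prove both bounds with explicit constants from one identity, a counting argument and the variance of a binomial. No normal approximation is used. We then derive their finer throughput formulas from a three-term recurrence, again without invoking a limit theorem. When $\delta$ and the nominal block error both differ from $\frac12$, two of those formulas need an additional lower-order term, which we determine.

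## I. Introduction

A transmitter that does not know the erasure probability of its channel must choose its rate from an estimate. Balasundaram and Jagannathan [1] measure the resulting loss by the *regret* against an oracle that knows the channel and has the same block error. They work under a step function approximation, in which a block is decoded exactly when its rate is at most the capacity. Their main result is that the Estimate-then-Transmit strategy has regret $O(T^{2/3})$ and the Geometric Windowing strategy has regret $O(\sqrt T)$.

The proof in [1], which is the only one we know, passes through a Gaussian formula for the throughput of a block. It uses the Berry–Esseen theorem, a nonuniform local limit theorem [2], the replacement of a sum by an integral, and the second-order expansion of the oracle's rate [3].

We show that, in the same model, the regret bounds need none of these tools. The throughput of a block jumps when the rate crosses capacity, which makes it awkward to approximate. However, the oracle is charged the same block error, and this cancels the jump exactly. For any random rate $\rho$,

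$$
(1-\delta)\,\mathbb P(\rho\le 1-\delta)-\mathbb E\big[\rho\,\mathbf 1\{\rho\le 1-\delta\}\big]=\mathbb E[1-\delta-\rho]^+ . \tag{1}
$$

The right side is at most the size of the rate backoff plus the standard deviation of the estimate. Appendix A turns this into a complete proof of both bounds.

For sharp constants, we evaluate the right side of (1) using a recurrence and a maximum principle. This one argument gives the block error and two-sided throughput estimates. It proves the throughput formula of [1] as stated for every constant backoff in $[0,1-\delta)$, with the block error taken at its actual value. It also closes a factor $\sqrt2$ gap in their analysis of windowing. At a fixed nominal error, two statements of [1] are not true verbatim for all parameters, and we prove corrected versions (see Section III-C). The corrections do not affect the regret bounds.

**Related Work.** The model and both strategies are from [1]. The counting argument for the oracle is the erasure channel converse of Polyanskiy, Poor and Verdú [3, Theorem 38]. Balancing an exploration phase and summing over doubling windows are standard in bandit theory [4].

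Our Lemma 1 is an Edgeworth-type expansion, and we do not claim the expansion as new. Its correction term appears in the work of El Karoui and Jiao [5], and Elezović [6] gives higher-order expansions of the binomial mean absolute deviation. Our recurrence is a rearrangement of an identity of De Moivre [7]. Its operator is the birth–death generator behind Stein's method for the binomial law [8], [9]. Comparison arguments for Gaussian limits go back to Petrovsky and Kolmogorov [10].

**Organization of the Paper.** Section II sets up the model. Section III states the results and compares them with those of [1], and Section IV concludes. The proofs are in the Appendices.

## II. Preliminaries and Problem Formulation

### A. Notation

The Binary Erasure Channel (BEC) erases bits independently with probability $\delta\in(0,1)$. We write $[a]^+=\max(a,0)$, and $\mathbb E[X]^+$ for the expectation of $[X]^+$. Put

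$$
\sigma=\sqrt{\delta(1-\delta)},\qquad \kappa=\frac{1-2\delta}{6}.
$$

Let $Z$ be a standard normal variable with density $\phi$, distribution function $\Phi$ and tail $Q=1-\Phi$. Define

$$
\psi(x)=\mathbb E[Z+x]^+=x\Phi(x)+\phi(x).
$$

Then $\psi'=\Phi$ and $0<\psi(x)-[x]^+=\psi(-|x|)\le\phi(x)$. The function $f(\epsilon)=\psi(Q^{-1}(\epsilon))$ is the one called $f$ in [1]. We set $\phi(Q^{-1}(0))=0$. Implied constants depend only on $\delta$ and on the parameters or bounds declared to be fixed.

### B. Preliminaries on Finite Blocklength BEC

Let $r^*(T,\epsilon)$ be the largest rate of a code of length $T$ whose maximum error probability is at most $\epsilon$. For fixed $\epsilon\in(0,1)$, [3, Theorem 53] states that

$$
r^*(T,\epsilon)=1-\delta-\frac{\sigma\,Q^{-1}(\epsilon)}{\sqrt T}+O\!\left(\frac1T\right). \tag{2}
$$

We use (2) only for the exact regret constant in the last sentence of Theorem 4.

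### C. Problem Formulation

The horizon is divided into $M\ge2$ blocks of lengths $T_1,\dots,T_M$. Let $C_i=T_1+\dots+T_i$, so that $C_M=T$. After each block $i<M$, a query returns the fraction $\hat\delta_i$ of the first $C_i$ bits that were erased. The first block carries no information. Block $i\ge2$ uses the rate and backoff

$$
\rho_i=[1-\hat\delta_{i-1}-b_i]^+,\qquad b_i=\frac{z\sigma}{\sqrt{C_{i-1}}}. \tag{3}
$$

Here $z$ is a real parameter, and we call $Q(z)$ the *nominal* block error.

Under the *step function approximation* of [1], block $i$ is decoded if and only if $\rho_i\le1-\delta$. Its error probability is therefore $\epsilon_i=\mathbb P(\rho_i>1-\delta)$. The throughput and the *actual* block error are

$$
\mathcal N=\sum_{i=2}^M T_i\,\mathbb E\big[\rho_i\mathbf 1\{\rho_i\le1-\delta\}\big],\qquad
\epsilon=\frac1T\sum_{i=1}^M T_i\epsilon_i .
$$

We set $\epsilon_1=\epsilon_2$. For two blocks this is the convention of [1]. For Geometric Windowing it concerns a single bit.

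The oracle's throughput is $\mathcal N^o=T\,r^*(T,\epsilon)(1-\epsilon)$, read as $0$ if $\epsilon=1$. The regret is $\mathcal R=\mathcal N^o-\mathcal N$.

## III. Transmission Strategies and Analyses

*Estimate-then-Transmit* has two blocks, of lengths $T_e$ and $T_t=T-T_e$, and makes one query. *Geometric Windowing* has $T_i=2^{i-1}$ and $T=2^M-1$, and makes $\log_2(T+1)-1$ queries. The main theorem covers both.

**Theorem 1.** *Under the step function approximation, every strategy of the form (3) satisfies*

$$
\mathcal R\le 1+T_1+\sigma\sqrt T+(1+|z|)\,\sigma\sum_{i=2}^M\frac{T_i}{\sqrt{C_{i-1}}}. \tag{4}
$$

*In particular, for fixed $z$:*

1. *Estimate-then-Transmit with any $T_e=\Theta(T^{2/3})$ has $\mathcal R=O(T^{2/3})$.*
2. *Geometric Windowing has $\mathcal R\le 2+(5+4|z|)\,\sigma\sqrt{T+1}=O(\sqrt T)$.*

As in [1], the backoff in (3) involves the unknown $\sigma$. A transmitter may instead take $b_i=c/\sqrt{C_{i-1}}$ for a constant $c$. This is the case $z=c/\sigma$, and both bounds are then uniform in $\delta$.

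The finer results rest on the following lemma, which Theorem 1 does not use.

**Lemma 1.** *Let $K\sim\mathrm{Bin}(n,\delta)$ and $s=\sigma\sqrt n$. Uniformly in real $t$, with $x=(n\delta-t)/s$,*

$$
\mathbb E[K-t]^+=s\psi(x)-\kappa x\phi(x)+O(1/s), \tag{5}
$$

$$
\mathbb P(K\ge t)=\Phi(x)+O(1/s). \tag{6}
$$

### A. Estimate-then-Transmit

Write $b=b_2$, so that $z=b\sqrt{T_e}/\sigma$. We first determine the block error and the throughput.

**Theorem 2.** *Fix $b_0<1-\delta$. Under the step function approximation, uniformly in $b\le b_0$, we have $\epsilon=Q(z)+O(T_e^{-1/2})$ and*

$$
\frac{\mathcal N}{T_t}=(1-\delta)(1-\epsilon)-\frac{\sigma\psi(z)}{\sqrt{T_e}}+\frac{\kappa z\phi(z)}{T_e}+O(T_e^{-3/2}). \tag{7}
$$

*If, as $T_e\to\infty$, either $z$ stays bounded or $b$ is a constant in $[0,1-\delta)$, then also*

$$
\frac{\mathcal N}{T_t}=(1-\delta-b)(1-\epsilon)-\frac{\sigma\,\phi(Q^{-1}(\epsilon))}{\sqrt{T_e}}+\frac{\kappa z\phi(z)}{T_e}+O(T_e^{-3/2}). \tag{8}
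$$

*The term containing $\kappa$ can be dropped if $b$ is constant or $\delta=\frac12$.*

The parameters in [1] are tuned by maximizing the leading terms with $\epsilon$ replaced by $Q(z)$. That objective is

$$
\widetilde{\mathcal N}(T_e,z)=(T-T_e)\left((1-\delta)\Phi(z)-\frac{\sigma\psi(z)}{\sqrt{T_e}}\right).
$$

**Theorem 3.** *For fixed $z$ and large $T$, the maximizer $T_e^*\in(0,T)$ of $\widetilde{\mathcal N}$ is the unique solution of*

$$
\frac{(T+T_e^*)\,\sigma\psi(z)}{2(T_e^*)^{3/2}}=(1-\delta)\Phi(z). \tag{9}
$$

*It satisfies $T_e^*=\Theta(T^{2/3})$. Under the step function approximation, the choice $T_e=\lceil T_e^*\rceil$ has regret $O(T^{2/3})$. For fixed $T_e<T$, the maximizer over real $z$ is the unique solution of $(1-\delta)\phi(z)\sqrt{T_e}=\sigma\Phi(z)$.*

### B. Geometric Windowing

Summing the one-block estimate over the windows gives the throughput to within a bounded number of bits.

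**Theorem 4.** *Fix $z$. Under the step function approximation, as $T=2^M-1\to\infty$, Geometric Windowing has $\epsilon=Q(z)+O(T^{-1/2})$ and*

$$
\mathcal N=T(1-\delta)(1-\epsilon)-\frac{\sigma\sqrt{T+1}}{\sqrt2-1}\,f(\epsilon)+\kappa z\phi(z)\log_2(T+1)+O(1). \tag{10}
$$

*Its regret is $\mathcal R=\big(\sqrt2\,\psi(z)+\phi(z)+o(1)\big)\sigma\sqrt T=\Theta(\sqrt T)$.*

### C. Comparison with the Original Statements

Theorem 1 gives both regret bounds of [1] in nonasymptotic form. The block error estimate in Theorem 2 is [1, Theorem 3.1], and Theorem 3 contains [1, Theorems 3.3 and 3.4]. The other two theorems of [1] need the following qualifications.

*Throughput of one block.* Theorem 3.2 of [1] is (8) without the $\kappa$ term. It thus holds as stated for constant $b\in[0,1-\delta)$, and for bounded $z$ when $\delta=\frac12$. For fixed $z\ne0$ and $\delta\ne\frac12$, (8) shows that its remainder has exact order $T_t/T_e$. The stated remainder $O(T_t/T_e^{3/2})$ is then valid only after the $\kappa$ term is included.

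*Throughput of windowing.* Theorem 3.5 of [1] gives the first two terms of (10) as an upper bound. Its lower bound has the second term multiplied by $\sqrt2$. By (10), the lower bound holds for all large $T$, and the upper expression equals $\mathcal N$ to within $O(\log T)$. For large $T$, the exact upper inequality is true if $\kappa z<0$ and false if $\kappa z>0$. If $\kappa z=0$, it holds up to an additive constant.

*Actual and nominal error.* The paper [1] identifies $\epsilon$ with $Q(z)$, but (8) requires the actual error. For example, take $\delta=\frac12$, $b=0$ and $T_e$ even. By symmetry,

$$
Q(0)-\epsilon=2^{-T_e-1}\binom{T_e}{T_e/2}=\Theta(T_e^{-1/2}),
$$

which is far larger than the remainder in (8). The distinction does not affect the regret upper bounds. The oracle bound (13) below holds at every error level, so running the oracle at $Q(z)$ adds at most $T|\epsilon-Q(z)|$ to (4). By Theorems 2 and 4, this is $O(T^{2/3})$ and $O(\sqrt T)$ in the two cases of Theorem 1.

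## IV. Conclusions

Under the step function approximation, comparing two schemes at equal block error reduces the regret to the expected unused capacity, apart from the pilot block and the oracle's finite blocklength term. A variance bound then yields the orders $T^{2/3}$ and $\sqrt T$, and a recurrence yields the sharp constants. We have not removed the step function approximation, nor addressed the policy-independent lower bound conjectured in [1].

## Appendix A: Proof of Theorem 1

*The strategy.* Put $\Delta_i=\mathbb E[1-\delta-\rho_i]^+$. Multiplying (1) by $T_i$ and summing over $i\ge2$ gives

$$
T(1-\delta)(1-\epsilon)-\mathcal N=T_1(1-\delta)(1-\epsilon_1)+\sum_{i=2}^M T_i\Delta_i . \tag{11}
$$

The estimate $\hat\delta_{i-1}$ has mean $\delta$ and variance $\sigma^2/C_{i-1}$. Since $\rho_i\ge1-\hat\delta_{i-1}-b_i$,

$$
\Delta_i\le |b_i|+\mathbb E|\hat\delta_{i-1}-\delta|\le\frac{(1+|z|)\,\sigma}{\sqrt{C_{i-1}}}. \tag{12}
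$$

*The oracle.* Suppose its code has $2^k$ words, and let $U\sim\mathrm{Bin}(T,1-\delta)$ count the unerased bits. Each erasure pattern allows only $2^U$ outputs, so at most $2^U$ messages are decoded correctly under that pattern. Hence $1-\epsilon\le\mathbb E\,2^{-[k-U]^+}$. Using $k-\mathbb EU\le[k-U]^++|U-\mathbb EU|$ and $y2^{-y}\le1$, we obtain

$$
\begin{aligned}
\mathcal N^o-T(1-\delta)(1-\epsilon)
&\le[k-\mathbb EU]^+\;\mathbb E\,2^{-[k-U]^+}\\
&\le1+\mathbb E|U-\mathbb EU|\le1+\sigma\sqrt T.
\end{aligned} \tag{13}
$$

Adding (11) and (13) and applying (12) proves (4).

For Estimate-then-Transmit, the sum in (4) is at most $T/\sqrt{T_e}$, which gives part 1. For Geometric Windowing, $T_1=1$ and $C_{i-1}\ge2^{i-2}$. The sum is then at most $\sum_{i=2}^M2^{i/2}\le4\sqrt{T+1}$, which gives part 2. ∎

## Appendix B: Proof of Lemma 1

Define

$$
H(t)=\mathbb E[K-t]^+,\qquad g(x)=s\psi(x)-\kappa x\phi(x),\qquad G(t)=g\Big(\frac{n\delta-t}{s}\Big).
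$$

For an integer $0<m<n$, put $\alpha=\delta(n-m)$, $\beta=(1-\delta)m$ and

$$
Lu(m)=\alpha\,\big(u(m-1)-u(m)\big)+\beta\,\big(u(m+1)-u(m)\big).
$$

We show that $H$ solves $Lu=u$ exactly, that $G$ solves it approximately, and that this forces the two to be close.

*Step 1: $LH=H$.* The probabilities $p_k=\mathbb P(K=k)$ satisfy $(1-\delta)(k+1)p_{k+1}=\delta(n-k)p_k$. Equivalently,

$$
(k-n\delta)p_k=(1-\delta)\big(kp_k-(k+1)p_{k+1}\big).
$$

The sum over $k\ge m$ telescopes to $\beta p_m$, which is De Moivre's identity. Since $n\delta-m=\alpha-\beta$,

$$
H(m)=\beta p_m+(\alpha-\beta)\,\mathbb P(K\ge m)=\alpha\,\mathbb P(K\ge m)-\beta\,\mathbb P(K\ge m+1).
$$

This equals $LH(m)$, because $\mathbb P(K\ge j)=H(j-1)-H(j)$ for every integer $j$.

*Step 2: $LG=G+O(1/s)$.* With $x=(n\delta-m)/s$, we have

$$
\alpha-\beta=sx,\qquad \alpha+\beta=2s^2-6\kappa sx\le n=O(s^2),
$$

$$
g'=s\Phi+\kappa(x^2-1)\phi,\qquad g''=s\phi+\kappa(3x-x^3)\phi .
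$$

Any polynomial times $\phi$ is bounded, so $g''$, $xg'''$ and $g''''$ are $O(s)$ on the whole line. Expanding $G(m\mp1)=g(x\pm1/s)$ to third order gives

$$
\begin{aligned}
LG(m)&=xg'+\Big(1-\frac{3\kappa x}{s}\Big)g''+\frac{xg'''}{6s^2}+O(1/s)\\
&=xg'+g''-3\kappa x\phi+O(1/s).
\end{aligned}
$$

Since $xg'+g''=s\psi+2\kappa x\phi$, this is $G(m)+O(1/s)$.

*Step 3: comparison.* Let $D=H-G$. If $t\le0$ or $t\ge n$, then $H(t)=s[x]^+$ and $|x|\ge n\min(\delta,1-\delta)/s\ge s$. For such $t$,

$$
|D(t)|\le(s+|x|)\phi(x)=O(1/s).
$$

Now let $m$ maximize $D$ over $\{0,\dots,n\}$. If $m$ is an endpoint, the last bound applies. Otherwise $LD(m)\le0$, because $\alpha,\beta\ge0$. Steps 1 and 2 then give

$$
D(m)\le D(m)-LD(m)=LG(m)-G(m)=O(1/s).
$$

The same argument applies to $-D$, so $|D|=O(1/s)$ at all integers. Between consecutive integers, $H$ is linear and $G''=g''/s^2=O(1/s)$. The bound therefore extends to all real $t$, which proves (5).

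Finally, take any real $t$, with $m=\lceil t\rceil$ and $x=(n\delta-t)/s$. By (5) and $G''=O(1/s)$,

$$
\mathbb P(K\ge t)=H(m-1)-H(m)=-G'(t)+O(1/s)=\Phi(x)+O(1/s).
$$

This is (6). ∎

## Appendix C: Proof of Theorem 2

Let $n=T_e$ and $K=n\hat\delta_1$. The block is decoded exactly when $K\ge n(\delta-b)$. This threshold corresponds to $x=z$ in Lemma 1, so (6) gives $\epsilon=Q(z)+O(n^{-1/2})$.

From the definition of $\rho_2$,

$$
n[1-\delta-\rho_2]^+=[K-n(\delta-b)]^+-[K-n(1-b)]^+ .
$$

Take expectations and apply (5) to both terms. The second has $x\le-(1-\delta-b_0)\sqrt n/\sigma$, so it contributes $O(n^{-1/2})$. Thus

$$
\Delta_2=\frac{\sigma\psi(z)}{\sqrt n}-\frac{\kappa z\phi(z)}{n}+O(n^{-3/2}), \tag{14}
$$

and (1) gives (7).

Put $\zeta=Q^{-1}(\epsilon)$. Since $b=z\sigma/\sqrt n$, formula (8) follows from (7) once we show that

$$
E:=\psi(z)-z(1-\epsilon)-\phi(\zeta)=O(1/n).
$$

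Suppose first that $z$ is bounded, which includes $b=0$. Then $\zeta-z=O(n^{-1/2})$ by the estimate for $\epsilon$. As $\psi'(\zeta)=1-\epsilon$ and $\psi''$ is bounded,

$$
E=\psi(z)-\psi(\zeta)-(z-\zeta)\psi'(\zeta)=O(1/n).
$$

Suppose instead that $b>0$ is constant. Write $E=\psi(-z)+z\epsilon-\phi(\zeta)$. Hoeffding's inequality [11] gives $\epsilon\le\mathbb P(K\le n(\delta-b))\le e^{-2nb^2}$. Cauchy–Schwarz gives $\phi(\zeta)=\mathbb E[Z\mathbf 1\{Z>\zeta\}]\le\sqrt\epsilon$. Together with $\psi(-z)\le\phi(z)$, these show that $E$ is exponentially small.

Lastly, $\kappa z\phi(z)$ vanishes if $b=0$ or $\delta=\frac12$, and it is exponentially small for constant $b>0$. ∎

## Appendix D: Proof of Theorem 3

As in [1], we differentiate. Put $A=(1-\delta)\Phi(z)>0$, $B=\sigma\psi(z)>0$ and $n=T_e$. Then

$$
\frac{\partial\widetilde{\mathcal N}}{\partial n}=-A+\frac{B(T+n)}{2n^{3/2}}
$$

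decreases strictly from $+\infty$ to $-A$ on $(0,\infty)$. Its unique zero is the maximizer and solves (9), that is, $2An^{3/2}-Bn=BT$. This zero tends to infinity with $T$, so $T_e^*\sim(BT/(2A))^{2/3}$. Theorem 1 now gives the regret bound.

Similarly,

$$
\frac{\partial\widetilde{\mathcal N}}{\partial z}=(T-n)\,\phi(z)\left(1-\delta-\frac{\sigma}{\sqrt n}\cdot\frac{\Phi(z)}{\phi(z)}\right).
$$

The ratio $\Phi(z)/\phi(z)=\int_0^\infty e^{zu-u^2/2}\,du$ increases strictly from $0$ to $\infty$, which proves the last claim. ∎

## Appendix E: Proof of Theorem 4

All but a bounded number of initial blocks have $b_i\le(1-\delta)/2$. The initial blocks contribute $O(1)$ to $T\epsilon$ and to the right side of (11). For the others, Theorem 2 and (14), with $n=2^{i-1}-1$, give

$$
\epsilon_i=Q(z)+O(2^{-i/2}),\qquad
T_i\Delta_i=\sigma\psi(z)\,2^{(i-1)/2}-\kappa z\phi(z)+O(2^{-i/2}).
$$

Averaging the first estimate with weights $T_i/T$ yields $\epsilon=Q(z)+O(T^{-1/2})$. Hence $f(\epsilon)=\psi(z)+O(T^{-1/2})$. Summing the second estimate yields

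$$
\sum_{i=2}^M T_i\Delta_i=\frac{\sigma\psi(z)\sqrt{T+1}}{\sqrt2-1}-\kappa z\phi(z)\,M+O(1).
$$

Substituting into (11) proves (10).

For the regret, note that $r^*$ is nondecreasing in the error level. For any fixed $\eta>0$ and large $T$, we have $Q(z+\eta)\le\epsilon\le Q(z-\eta)$. Applying (2) at these two fixed levels and letting $\eta\to0$ gives

$$
\mathcal N^o=T(1-\delta)(1-\epsilon)-\big(z\Phi(z)+o(1)\big)\sigma\sqrt T .
$$

Subtracting (10), we find that $\mathcal R/(\sigma\sqrt T)$ tends to

$$
(1+\sqrt2)\,\psi(z)-z\Phi(z)=\sqrt2\,\psi(z)+\phi(z)>0.
$$

This completes the proof. ∎
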